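# Bounded-Size Diagonal State Space Models Cannot Uniformly Approximate New Poles on Continuous Input Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models remain universal for fading-memory operators when their eigenvalues lie in a short interval $[0,\rho]$, provided that the state dimension may grow with the accuracy. We ask whether nonlinear encoders, selective gates, depth, and unlimited precision can replace this growth. We study uniform approximation on bi-infinite streams from a compact input set with interior. The models have continuous updates, arbitrary readouts, and no access to the time index. Their gates lie in a set $\Sigma$, which may be $[0,\rho]$, $[-\rho,\rho]$, or the disc of radius $\rho$. We prove that a linear filter is a limit of such models with $N$ states if and only if it has an $N$-state linear realization with spectrum in $\Sigma$. In particular, no bounded number of nonnegative cells can replace one negative pole, and no bounded number of real cells can replace one complex pair. The latter remains true for cascades of nonlinear scalar contractions. At depth $D$, approximating one missing pole to error $\varepsilon$ requires width $\Omega((\log 1/\varepsilon)^{1/(5D)})$, while $O(\log 1/\varepsilon)$ suffices. The main tool is a linearization theorem for sums of continuous features that needs no derivative bounds. The obstruction disappears if the input set is totally disconnected or the model is given a clock.

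## 1 Introduction

The design of a recurrent layer begins with a choice of admissible eigenvalues. Mamba uses positive real gates (Gu and Dao, 2024), and later architectures admit negative or complex ones (Grazzi et al., 2025; Lahoti et al., 2026). For a linear system

$$s_t=As_{t-1}+Bx_t,\qquad y_t=Cs_t, \tag{1}$$

this choice determines which poles the model can have. A modern state space model (SSM) surrounds the recurrence with nonlinear maps, makes $A$ depend on the input, and stacks many layers. It is much less clear what a spectral restriction then rules out.

Universality theorems suggest that it rules out very little. Diagonal linear memories with nonlinear readouts approximate every fading-memory operator (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018). Maruyama (2026) shows that the eigenvalues $0,\delta,\ldots,L\delta$ suffice, with $\delta$ arbitrarily small. That construction pays in two ways: its readout is ill-conditioned, and its dimension grows with the accuracy. For example, it uses order $\log(1/\varepsilon)$ states for the one-state filter

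$$y_t=-\tfrac12y_{t-1}+x_t. \tag{2}$$

If conditioning is ignored entirely, can the dimension stay bounded?

There are good reasons to expect so. On a finite alphabet, one positive trace stores the whole history. On an interval, a continuous encoder can act as a quantizer outside an arbitrarily small set. Dimension counting gives no obstruction, since (2) has one state. Differentiating the model gives none either, since uniform approximation does not control derivatives.

We prove that on an interval of inputs the dimension must nevertheless diverge. Our results concern worst-case error on bi-infinite streams, for diagonal models with continuous updates and no access to the time index. No bound is placed on weights, Lipschitz constants, or precision.

- We determine exactly which linear filters are limits of $N$-state deep selective models, for input sets with interior and gates in $[0,\rho]$, $[-\rho,\rho]$, or the disc of radius $\rho$. They are the filters that $N$-state linear systems already compute under the same spectral restriction.
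- We deduce a spectral obstruction for differentiable nonlinear targets. We also show that bounded cascades of nonlinear scalar contractions cannot approximate a nonreal pole.
- We bound the cost of one missing pole on an interval. At every fixed depth, the state count of Maruyama's construction is optimal up to a power.
- We prove a general linearization theorem. For a sum of sufficiently many continuous features on cubes, an accurate nonlinear readout of an additive target forces an equally accurate affine readout on one summand.

Section 2 defines the models, and Section 3 states the rigidity results. Section 4 develops the linearization mechanism. Section 5 gives quantitative consequences and compares them with earlier work, and Section 6 concludes. Appendix A contains all proofs.

## 2 Preliminaries

**Histories and filters.** Let $\mathcal X\subset\mathbb R^p$ be compact and nonempty. A history is a sequence $u=(u_0,u_1,\ldots)\in\mathcal X^{\mathbb N_0}$, listed from newest to oldest. We identify a causal time-equivariant operator with its generator $f:\mathcal X^{\mathbb N_0}\to\mathbb R^q$. It has fading memory if $f$ is continuous in the product topology. The error between two operators is the supremum of their distance over all histories.

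A *linear filter* has the form

$$f(u)=\sum_{r\ge0}h_ru_r,\qquad h_r\in\mathbb R^{q\times p},\qquad \sum_r\|h_r\|<\infty.$$

It has a *realization of dimension $n$ with spectrum in $\Sigma$* if $h_r=CA^rB$ for real matrices, where $A$ is $n\times n$ and its eigenvalues lie in $\Sigma\cap\{|z|<1\}$.

**Deep selective diagonal SSMs.** A model has $D$ layers. Layer $\ell$ consists of $n_\ell\ge1$ real or complex cells and evolves by

$$s_t^{(\ell)}=\lambda_\ell\big(x_t,s_{t-1}^{(<\ell)}\big)\odot s_{t-1}^{(\ell)}+b_\ell\big(x_t,s_{t-1}^{(<\ell)}\big),\qquad y_t=\Phi(s_t). \tag{3}$$

The gates $\lambda_\ell$ and drives $b_\ell$ are arbitrary continuous functions, real-valued for real cells. Every gate value has modulus less than one. The readout $\Phi$ is any function of the full state, possibly discontinuous. The *size* of the model is its number of real state coordinates.

Dependence on the current lower states $s_t^{(<\ell)}$ is a special case of (3). So are continuous encoders, residual connections, and pointwise networks. A short convolution is a chain of cells with gate zero.

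By induction on the layers, each bi-infinite input has a unique bounded state trajectory. We write $S(u)$ for the state after the history $u$. A *collision* is a pair of histories with $S(u)=S(u')$. A collision persists when both histories receive the same further inputs.

We call $\Sigma$ a *standard gate set* if, for some $0<\rho\le1$, it is

$$[0,\rho],\qquad[-\rho,\rho],\qquad\text{or}\qquad\{z\in\mathbb C:|z|\le\rho\}.$$

Let $\mathcal M_N(\Sigma)$ be the class of models of size at most $N$, of any depth, whose gates take values in $\Sigma$.

**Continua.** A continuum is a nonempty compact connected subset of a Euclidean space. The oscillation $\operatorname{osc}_K g$ is the diameter of $g(K)$. For a polynomial $\chi$, the norm $\|\chi\|_1$ is the sum of the absolute values of its coefficients.

## 3 Rigidity results

**Linear targets.** The main theorem identifies the linear filters in the closure of $\mathcal M_N(\Sigma)$.

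**Theorem 1** (Spectral rigidity)**.** *Let $\mathcal X$ have nonempty interior, let $\Sigma$ be a standard gate set, and let $N\ge1$. For a linear filter $f$, the following are equivalent.*

1. *For every $\varepsilon>0$, some model in $\mathcal M_N(\Sigma)$ approximates $f$ with error at most $\varepsilon$.*
2. *The filter $f$ has a realization of dimension at most $N$ with spectrum in $\Sigma$.*

*If only constant gates are admitted, the equivalence holds for every compact subset $\Sigma$ of the closed unit disc that contains $0$ and is invariant under conjugation.*

The spectral part of the theorem comes from a bound on the memory itself, before any readout is chosen.

**Theorem 2** (Collisions at a missing pole)**.** *Let $\Sigma$ be a standard gate set, and let $\mu\in\mathbb C\setminus\Sigma$ satisfy $|\mu|<1$. There is a constant $C=C(\mu,\Sigma)$ with the following property. Let $K_0\subset\mathcal X$ be a continuum, let $g:\mathcal X\to\mathbb C$ be continuous, and put*

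$$Y(u)=\sum_{r\ge0}\mu^rg(u_r). \tag{4}$$

*Every model (3) with gates in $\Sigma$ has a collision $u,u'$ with*

$$|Y(u)-Y(u')|\ \ge\ \exp\Big(-C\prod_{\ell=1}^D\big(2^{31}n_\ell^5\big)\Big)\operatorname{osc}_{K_0}g. \tag{5}$$

**Nonlinear targets.** The approximating models need not be differentiable, but they still constrain the derivative of their limit.

**Corollary 1** (Rigidity at equilibria)**.** *Let $\Sigma$ be a standard gate set, and let $f$ be a uniform limit of models in $\mathcal M_N(\Sigma)$. Let $\bar u$ be a constant history with value in the interior of $\mathcal X$. Suppose that a linear filter $f'$ satisfies*

$$\sup_{\sup_r\|v_r\|\le1}\|f(\bar u+\tau v)-f(\bar u)-\tau f'(v)\|=o(\tau)\qquad(\tau\to0).$$

*Then $f'$ has a realization of dimension at most $N$ with spectrum in $\Sigma$.*

For example, consider $s_t=\tanh(Ws_{t-1}+Bx_t)$ and $y_t=Cs_t$ on a neighborhood of the zero input. Assume that $\|W\|<1$ and that $(W,B,C)$ is reachable and observable. The derivative at zero has coefficients $CW^rB$. If $W$ has an eigenvalue outside $\Sigma$, this network is not a limit of models in $\mathcal M_N(\Sigma)$ for any $N$.

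**Nonlinear cells.** For nonreal poles, the obstruction does not depend on the cells being affine. A *scalar cascade* of size $N$ has real states

$$s_t^i=F_i(x_t,s_{t-1}^1,\ldots,s_{t-1}^i),\qquad i=1,\ldots,N,$$

and an arbitrary readout. Each $F_i$ is continuous and has Lipschitz constant less than one in its last argument.

**Theorem 3** (Rigidity of scalar cascades)**.** *Let $\mathcal X$ have nonempty interior. A linear filter is a uniform limit of scalar cascades of size at most $N$ if and only if it has a realization of dimension at most $N$ with real spectrum.*

In this setting, approximating a damped rotation at bounded size therefore requires feedback between different state coordinates.

## 4 Linearization of sums of features

For linear observations of a convex symmetric set, Smolyak's lemma says that linear readouts recover linear functionals optimally (Bakhvalov, 1971). Nonlinear features destroy this convexity. The next theorem replaces it by a large number of connected summands.

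**Theorem 4** (Linearization)**.** *Let $n\ge1$, $m\ge1024(n+1)^2$, and $\delta>0$. For $1\le j\le m$, let $K_j$ be a compact cube, and let $P_j:K_j\to\mathbb R^n$ and $Q_j:K_j\to\mathbb R$ be continuous. Suppose that*

$$\operatorname{osc}_{K_j}(Q_j-t\cdot P_j)\ge\delta\qquad\text{for all }j\text{ and all }t\in\mathbb R^n. \tag{6}$$

*Then $K_1\times\cdots\times K_m$ contains a continuum on which $\sum_jP_j(w_j)$ is constant and $\sum_jQ_j(w_j)$ has oscillation at least $\delta$.*

Consequently, if any function of $\sum_jP_j$ approximates $\sum_jQ_j$ within $\varepsilon$, then some $Q_j$ is within $\varepsilon$ of an affine function of $P_j$.

The difficulty is that the features may trace irregular curves on unrelated scales. We use a fixed point theorem to find a Euclidean norm in which pieces of these curves have comparable sizes and well-spread directions. This is a version of the radial isotropic position of Forster (2002), with vectors that themselves depend on the norm. We then combine the pieces so that at most $n+1$ are partly traversed at a time, as in the Shapley–Folkman lemma (Starr, 1969). The resulting map is close enough to the identity for a second fixed point argument. A qualitative precursor is the theorem of Banakh, Jabłońska and Jabłoński (2019) that suitable sums of continua have interior.

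To verify (6) for traces, we use an annihilating polynomial, as in Maruyama (2026, Theorem 4).

**Lemma 1** (Trace cancellation)**.** *Let $T$ be a real $n\times n$ matrix annihilated by a real polynomial $\chi$ of degree $J\ge1$. Let $0<|\nu|<1$, and let $\varphi:[0,1]\to\mathbb R^n$ and $c:[0,1]\to\mathbb C$ be continuous. If $k\ge2048(n+1)^2(J+1)$, there is a continuum in $[0,1]^k$ on which $\sum_{j<k}T^j\varphi(\tau_j)$ is constant and*

$$\operatorname{osc}\sum_{j<k}\nu^jc(\tau_j)\ \ge\ \frac{|\nu|^k|\chi(\nu)|}{2\|\chi\|_1}\,|c(1)-c(0)|.$$

A selective layer is handled in two steps. We first make its accumulated gate constant, and then its accumulated drive. Products of vectors below are entrywise.

**Lemma 2** (Freezing a layer)**.** *Let $K$ be a continuum and let $0<|\nu|<1$. Let $\Lambda,\beta:K\to\mathbb C^n$ and $c:K\to\mathbb C$ be continuous, with $|\Lambda_i|\le1$. On $K^k$, put $c^{(k)}=\sum_{j<k}\nu^jc(w^j)$.*

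*(a) If $k\ge4096(2n+1)^2$, there is a continuum in $K^k$ on which $\prod_{j<k}\Lambda(w^j)$ is constant and*

$$\operatorname{osc}c^{(k)}\ge\tfrac14|\nu|^k(1-|\nu|)\operatorname{osc}_Kc.$$

*(b) If $\Lambda$ is constant and $k\ge2048(2n+1)^3$, there is a continuum in $K^k$ on which $\sum_{j<k}\Lambda^j\beta(w^j)$ is constant and*

$$\operatorname{osc}c^{(k)}\ge\tfrac12|\nu|^k\Big(\prod_{i=1}^n\frac{|\nu-\Lambda_i|\,|\nu-\overline{\Lambda_i}|}{4}\Big)\operatorname{osc}_Kc.$$

The two steps give a connected family of words that all return the layer to one state, while the target still distinguishes them. These words serve as the input alphabet for the next layer.

## 5 Quantitative consequences and scope

**The cost of one missing pole.** On $\mathcal X=[-1,1]$, define

$$f_\mu(u)=\operatorname{Re}\sum_{r\ge0}\mu^ru_r,\qquad0<|\mu|<1.$$

An unrestricted linear system computes this filter with at most two states.

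**Corollary 2** (Width and size)**.** *Let $\Sigma$ be a standard gate set with $\mu\notin\Sigma$. There are $c,\varepsilon_0>0$, depending only on $\mu$ and $\Sigma$, such that every model with gates in $\Sigma$ that approximates $f_\mu$ within $\varepsilon<\varepsilon_0$ satisfies*

$$\max_\ell n_\ell\ge c\,\big(\log\tfrac1\varepsilon\big)^{1/(5D)},\qquad\sum_\ell n_\ell\ge c\log\log\tfrac1\varepsilon.$$

Truncating $f_\mu$ at lag $L=O(\log1/\varepsilon)$ and applying the window recovery theorem of Maruyama (2026, Theorem 2) gives one layer of width $L+1$. Thus, for every fixed bound on the depth, the optimal width is $(\log1/\varepsilon)^{\Theta(1)}$.

**Discrete inputs and clocks.** Two changes to the setting each remove the obstruction. The constructions are standard: positional coding (Siegelmann and Sontag, 1995) and a rotating frame.

**Proposition 1** (Necessity of the setting)**.** *Fix $0<\rho<1$.*

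*(a) If $\mathcal X$ is totally disconnected, every fading-memory operator is a uniform limit of models in $\mathcal M_1([0,\rho])$.*

*(b) If gates, drives, and readout may depend periodically on $t$, every $f_\mu$ on $[-1,1]$ is a uniform limit of models with four real cells and gates in $[0,\rho]$.*

Theorem 2 and part (a) give a dichotomy for every compact input set. For nonreal $\mu$ with $|\mu|<1$, the filter $\sum_r\mu^ru_r$ is a limit of bounded-size models with real gates exactly when $\mathcal X$ is totally disconnected. Gu and Dao (2024) suggested that complex eigenvalues matter for continuous signals and are dispensable for discrete data. The dichotomy proves a version of this suggestion for uniform error and unlimited precision.

**Earlier separations.** The closest result is that of Ran-Milo et al. (2024). They separate real from complex spectra, in dimension and parameter magnitude, for a single linear layer, and they propose selectivity as an extension. Orvieto et al. (2024) and Maruyama (2026) explain the benefit of complex spectra through conditioning.

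Separations for deep diagonal models have used discrete tasks at finite precision (Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026; Zubić et al., 2026) or noncommuting dynamics (Heo et al., 2026). Song (2026) studies memory limits under contraction and derivative budgets. Theorem 1 applies to stable linear targets, down to dimension one, and uses no precision or derivative budget. Its dimension bound combines Kronecker's classical realization argument with the Borsuk–Ulam method of DeVore, Howard and Micchelli (1989). The new content is the location of the spectrum.

**Limitations.** Theorems 1 and 3 are exact, but the rates in Corollary 2 do not match the upper bound. At unrestricted depth, the gap between $\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$ remains open. The constants are far too large to predict practical widths. The results do not cover average-case error, fixed finite horizons, or dense input-dependent transitions.

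## 6 Conclusion

For uniform approximation of linear filters on continuous input streams, a bounded-size diagonal SSM without a clock has exactly the poles that its standard gate set allows. Continuous encoders, selectivity, depth, and arbitrary readouts add none. Universality under a spectral cap therefore depends on growth of the state dimension, even for one-state targets and even when conditioning costs nothing.

## A Proofs

Besides the theorems of Brouwer and Borsuk–Ulam, we use three standard facts.

- **Hausdorff limits.** A sequence of nonempty compact subsets of a compact metric space has a convergent subsequence. A limit of continua, or of finite chains with step size tending to zero, is a continuum. The oscillation of a continuous function converges along such a sequence.
- **Browder's theorem** (Browder, 1960). Let $E$ be a closed Euclidean ball and let $F:[a,b]\times E\to E$ be continuous. Then $\{(s,v):F(s,v)=v\}$ contains a continuum meeting both $s=a$ and $s=b$.
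- **The Hex theorem** (Gale, 1979). Every two-coloring of a finite square grid contains a monochromatic chain joining two opposite sides, in which consecutive points differ by at most one in each index.

We also need a continuous form of Shapley–Folkman rounding.

**Lemma 3.** *Let $z_1,\ldots,z_m\in\mathbb R^d$ and $\mathcal Z=\{\sum_j\theta_jz_j:\theta\in[0,1]^m\}$. There is a continuous map $\sigma:\mathcal Z\to[0,1]^m$ such that $\sum_j\sigma_j(v)z_j=v$ and at most $d$ coordinates of $\sigma(v)$ lie in $(0,1)$.*

*Proof.* Up to scaling, there are finitely many linear dependences of minimal support among the $z_j$. Choose a linear cost on $\mathbb R^m$ that vanishes on none of them. Every edge of the polytope $\{\theta\in[0,1]^m:\sum_j\theta_jz_j=v\}$ is parallel to such a dependence. The cost therefore has a unique minimizer $\sigma(v)$, which is a vertex. The fractional coordinates of a vertex index linearly independent vectors, so there are at most $d$ of them.

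The minimum cost is a polyhedral convex function on $\mathcal Z$ and is hence continuous. If $v_i\to v$, every limit point of $\sigma(v_i)$ is thus a minimizer at $v$. Uniqueness gives continuity. □

*Proof of Theorem 4.* By scaling the $Q_j$, assume that $\delta=1$. Put

$$d=n+1,\qquad Z_j=(P_j,Q_j),\qquad e=(0,\ldots,0,1),\qquad R=4\sqrt d.$$

Fix $\eta>0$. Let $\mathcal P$ be the compact convex set of symmetric positive semidefinite $d\times d$ matrices with trace at most $\max_j(\operatorname{osc}Z_j)^2$. For $M\in\mathcal P$, define

$$\langle v,v'\rangle_M=v^\top(M+\eta I)^{-1}v',$$

with norm $|\cdot|_M$. The usual Euclidean norm is $\|\cdot\|$.

*An adapted norm.* The chord of a path $\pi:[0,1]\to K_j$ is $z=Z_j(\pi(1))-Z_j(\pi(0))$. Say that $\pi$ *fits* $M$ if

$$|z|_M>\tfrac12|e|_M,\qquad\max_\tau|Z_j(\pi(\tau))-Z_j(\pi(0))|_M<2|e|_M.$$

For a fixed path, this is an open condition on $M$.

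For every $M$, each $K_j$ has a fitting path. Indeed, the functional $v\mapsto\langle e,v\rangle_M/|e|_M^2$ equals one at $e$, so its composition with $Z_j$ has the form $Q_j-t\cdot P_j$. By (6) and Cauchy–Schwarz, two points of $Z_j(K_j)$ are at $M$-distance at least $|e|_M$. Join their preimages by a segment, and stop when the image first reaches distance $|e|_M$ from its starting point.

Compactness gives a finite continuous partition of unity $(\psi_i)$ on $\mathcal P$ and paths $\pi_{ij}$ in $K_j$ that fit $M$ whenever $\psi_i(M)>0$. Let $z_{ij}$ be their chords. The right side of

$$M=\frac1m\sum_j\sum_i\psi_i(M)\,z_{ij}z_{ij}^\top \tag{7}$$

is a continuous self-map of $\mathcal P$, so Brouwer's theorem gives a solution. Fix one, put $G=M+\eta I$, and drop the subscript from the norm. By (7),

$$\tfrac14|e|^2\le\operatorname{tr}(G^{-1}M)\le d.$$

Hence $|e|\le R/2$, and the image of every fitting path stays within $R$ of its starting point.

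*One path for each summand.* Independently for each $j$, choose $\pi_j=\pi_{ij}$ with probability $\psi_i(M)$, and let $z_j$ be its chord. Put $G'=\frac1m\sum_jz_jz_j^\top+\eta I$. Its mean is $G$, and independence gives

$$\mathbb E\,\big\|G^{-1/2}(G'-G)G^{-1/2}\big\|_F^2\le R^4/m\le\tfrac14.$$

We may therefore fix the paths so that $G'\succeq G/2$. Every $v\in\mathbb R^d$ decomposes as

$$v=\sum_j\theta_j(v)z_j+\zeta(v),\qquad\theta_j(v)=\tfrac1m z_j^\top G'^{-1}v,\qquad\zeta(v)=\eta G'^{-1}v.$$

Set $r=4dR$. For $|v|\le2r$, the inequalities $G'^{-1}\preceq2G^{-1}$ and $G'\succeq\eta I$ give

$$|\theta_j(v)|\le\frac{4Rr}{m}\le\frac14,\qquad\|\zeta(v)\|\le2r\sqrt{2\eta}. \tag{8}$$

*An approximate identity.* For these $v$, apply Lemma 3 to the point $\sum_j(\theta_j(v)+\frac12)z_j$, and call the resulting coordinates $\tau_j(v)$. Define continuous maps

$$w_j(v)=\pi_j(\tau_j(v)),\qquad F(v)=\sum_j\big[Z_j(w_j(v))-Z_j(\pi_j(0))-\tfrac12z_j\big]+\zeta(v).$$

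Then

$$F(v)-v=\sum_j\big[Z_j(\pi_j(\tau_j))-Z_j(\pi_j(0))-\tau_jz_j\big].$$

A term vanishes when $\tau_j\in\{0,1\}$, and otherwise has norm at most $2R$. Thus

$$|F(v)-v|\le2dR=r/2. \tag{9}$$

*The level continuum.* Let $\Pi$ be the projection onto $e^\perp$, with orthogonality taken in $\langle\cdot,\cdot\rangle_M$. Write $v=a+se/|e|$, where $a\in e^\perp$, $|a|\le r$, and $|s|\le r$. By (9), the map $a\mapsto a-\Pi F(v)$ sends this ball of $e^\perp$ into itself for each $s$.

Browder's theorem gives a continuum joining $s=-r$ to $s=r$ on which $F(v)\in\mathbb Re$. By (9) again, the coefficient of $e$ changes along it by at least $r/|e|\ge1$.

Map this continuum into $\prod_jK_j$ by $(w_j)$. By (8), on the image $\sum_jP_j$ has oscillation at most $4r\sqrt{2\eta}$, and $\sum_jQ_j$ has oscillation at least $1-4r\sqrt{2\eta}$. The number $r$ does not depend on $\eta$, so a Hausdorff limit as $\eta\to0$ proves the theorem. □

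*Proof of Lemma 1.* Write $\chi(z)=\sum_{i=0}^J\chi_iz^i$, $\Delta c=c(1)-c(0)$, and $\Delta\varphi=\varphi(1)-\varphi(0)$. We may assume that $\chi(\nu)\Delta c\ne0$.

Take $2048(n+1)^2$ disjoint groups of consecutive indices $\{a,\ldots,a+J\}$ below $k$. For some $\omega\in\{1,\sqrt{-1}\}$, at least half of the groups satisfy

$$|\operatorname{Re}(\omega\nu^a\chi(\nu)\Delta c)|\ge\tfrac12|\nu|^k|\chi(\nu)\Delta c|. \tag{10}$$

Keep these groups and fix all other coordinates at zero. On the cube of group $a$, let

$$P_a=\sum_{i=0}^JT^{a+i}\varphi(\tau_{a+i}),\qquad Q_a=\operatorname{Re}\Big(\omega\sum_{i=0}^J\nu^{a+i}c(\tau_{a+i})\Big).$$

Moving $\tau_{a+i}$ from $0$ to $1$ changes $Q_a-t\cdot P_a$ by

$$d_i=\operatorname{Re}(\omega\nu^{a+i}\Delta c)-t\cdot T^{a+i}\Delta\varphi.$$

Since $\chi(T)=0$, we have $\sum_i\chi_id_i=\operatorname{Re}(\omega\nu^a\chi(\nu)\Delta c)$. By (10), some $|d_i|$ is at least $|\nu|^k|\chi(\nu)\Delta c|/(2\|\chi\|_1)$. This holds for every $t$, so Theorem 4 applies. □

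*Proof of Lemma 2.* The graph $\Gamma=\{(w,\Lambda(w),\beta(w),c(w)):w\in K\}$ is a continuum. Choose two of its points that realize $\operatorname{osc}_Kc$. For each $\eta>0$, join them by a polygonal path in the $\eta$-neighborhood of $\Gamma$.

For (a), each entry of the $\Lambda$-coordinate of this path traces a nowhere dense subset of $\mathbb C$. Translate that coordinate by less than $\eta$ so that no entry vanishes. Let $\varphi$ be a continuous entrywise logarithm of it, with values in $\mathbb C^n=\mathbb R^{2n}$. Apply Lemma 1 with $T=I$ and $\chi(z)=z-1$. The sum of the logarithms is constant, and hence so is the product.

For (b), let $\varphi$ be the $\beta$-coordinate of the path, and let $T$ be multiplication by the constant vector $\Lambda$ on $\mathbb R^{2n}$. Apply Lemma 1 with $\chi(z)=\prod_i(z-\Lambda_i)(z-\overline{\Lambda_i})$, which satisfies $\|\chi\|_1\le4^n$.

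In both cases, use the path to map the resulting continuum into the $k$th power of the $2\eta$-neighborhood of $\Gamma$. A Hausdorff limit as $\eta\to0$ lies in $\Gamma^k$ and retains both the constancy and the oscillation bound. Project it to $K^k$. □

*Proof of Theorem 2.* Since $0\in\Sigma$, we have $\mu\ne0$.

*Good lengths.* Let $\Sigma_m$ be the set of products of $m$ elements of $\Sigma$. It is invariant under conjugation. We define *good* integers, including $m=1$, with two properties:

- For some $c_0=c_0(\mu,\Sigma)\in(0,1)$, every good $m$ satisfies $\operatorname{dist}(\mu^m,\Sigma_m)\ge c_0^m$.
- If $m$ is good and $k\ge2$, then $mk$ or $m(k+1)$ is good.

If $|\mu|>\rho$, let every $m$ be good and take $c_0=|\mu|-\rho$. Otherwise, if $\mu$ is real, then $\mu<0$ and $\Sigma=[0,\rho]$. In that case let the odd integers be good and take $c_0=|\mu|$.

In the remaining case, $\Sigma$ is real and $\mu=|\mu|e^{i\theta}$ is nonreal. Call $m$ good if $|\sin m\theta|\ge|\sin\theta|/m$, and take $c_0=|\mu\sin\theta|/2$. The second property follows from

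$$|\sin m\theta|\le|\sin km\theta|+|\sin(k+1)m\theta|.$$

*Loop families.* List words from newest to oldest, and define $Y$ on words by the finite version of (4). A *loop family for $\ell$ layers* is a continuum $K\subset\mathcal X^m$, together with a state $s^*$ of the first $\ell$ layers, such that reading any word in $K$ returns $s^*$ to itself. Every continuum in $K^k\subset\mathcal X^{mk}$ is then a loop family too, and

$$Y(w^0,\ldots,w^{k-1})=\sum_{j<k}(\mu^m)^jY(w^j).$$

The set $K_0$ is a loop family for zero layers.

Suppose that $K$ is a loop family for $\ell-1$ layers, of good length $m$, and put $n=n_\ell$. When the lower layers start at $s^*$, a word $w\in K$ acts on layer $\ell$ by

$$s\mapsto\Lambda(w)\odot s+\beta(w).$$

Here $\Lambda$ and $\beta$ are continuous, and the entries of $\Lambda$ lie in $\Sigma_m$.

Apply Lemma 2(a) with $c=Y$ and $\nu=\mu^m$. Take $k$ equal to its threshold or one more, so that the new length is good. On the new family, the multiplier of layer $\ell$ is constant.

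Apply Lemma 2(b) to this new family, with its own length, multiplier, and offset, and again make the resulting length good. All words in the final family act on layer $\ell$ by one and the same affine contraction. Adjoining its fixed point to $s^*$ gives a loop family for $\ell$ layers.

*The bound.* Together, the two steps multiply the length by at most

$$\big(4096(2n+1)^2+1\big)\big(2048(2n+1)^3+1\big)\le2^{31}n^5.$$

Consider a step from length $m$ to length $m'=mk$. In case (a), it retains at least the fraction $\frac14(1-|\mu|)|\mu|^{m'}$ of the oscillation of $Y$. In case (b), since $2n\le k$, it retains at least

$$\tfrac12|\mu|^{m'}(c_0^m/2)^{2n}\ge\tfrac12(c_0|\mu|/2)^{m'}.$$

Both fractions are at least $e^{-Cm'/2}$ for a suitable $C(\mu,\Sigma)$. The lengths at least double at each step, so their sum is at most twice the last one.

After all $D$ layers, we therefore have two loops $w,w'$ at a full state $s^*$ whose $Y$-values differ by at least the right side of (5). Put $u=(w,w,w,\ldots)$ and $u'=(w',w,w,\ldots)$. Uniqueness of the bounded trajectory gives $S(u)=s^*$, and hence $S(u')=s^*$. Finally, $Y(u)-Y(u')=Y(w)-Y(w')$. □

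*Proof of Theorem 1.* Assume statement 2. In real Jordan coordinates, (1) is block triangular, with real scalars and rotation–scaling blocks on the diagonal. It is thus a model (3) with constant gates in $\Sigma$, and it computes $f$ exactly.

Now assume statement 1. Let $\mathcal H\subset\ell^1(\mathbb N_0;\mathbb R^p)$ be the real span of the rows of the shifted sequences $(h_{r+j})_{r\ge0}$, for $j\ge0$. We regard its elements as linear functionals of the history.

Suppose that $u,u'$ collide in a model of error at most $\varepsilon$. Feeding both histories $j$ common inputs gives $\|\sum_rh_{r+j}(u_r-u'_r)\|\le2\varepsilon$. Hence each $\phi\in\mathcal H$ has a constant $C_\phi$, independent of the model, such that

$$|\phi(u)-\phi(u')|\le C_\phi\varepsilon. \tag{11}$$

*Dimension.* Suppose that $\phi_0,\ldots,\phi_N\in\mathcal H$ are linearly independent. Choose finitely supported sequences $\xi_j$ with $\phi_i(\xi_j)=\mathbf 1_{i=j}$. Let $\bar u$ be a constant interior history, and fix $\tau>0$ so small that

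$$u(a)=\bar u+\tau\sum_ja_j\xi_j$$

is a history for every $a$ in the unit sphere of $\mathbb R^{N+1}$. Only finitely many inputs vary, so $S(u(a))$ is continuous in $a$. The Borsuk–Ulam theorem gives a collision $u(a),u(-a)$. Then (11) gives $2\tau|a_i|\le C_{\phi_i}\varepsilon$ for every $i$, which is impossible for small $\varepsilon$. Thus $\dim\mathcal H\le N$.

The backward shift preserves $\mathcal H$. Evaluating a basis of $\mathcal H$ on the history therefore gives a realization (1) of $f$, in which $A$ represents this shift.

*Spectrum.* Let $\mu$ be an eigenvalue of $A$. An eigenvector of the shift has the form $(\mu^rb)_{r\ge0}$ with $b\in\mathbb C^p\setminus\{0\}$. Summability gives $|\mu|<1$. Put $g(x)=\sum_ib_ix_i$. The real and imaginary parts of the functional $Y$ in (4) belong to $\mathcal H$, so $Y$ satisfies an estimate of the form (11).

Suppose that $\mu\notin\Sigma$. The function $g$ is nonconstant on a closed ball $K_0\subset\mathcal X$. For size at most $N$, the product in (5) is at most $2^{36N}$. Theorem 2 then gives, in every model, a collision whose $Y$-gap is bounded below independently of $\varepsilon$. This contradicts (11).

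*Constant gates.* For general $\Sigma$, only the last paragraph changes. Take models with errors tending to zero. Pass to a subsequence with fixed layer sizes and convergent gates, and suppose that $\mu\notin\Sigma$.

Consider the ratios $\lambda/\mu$, where $\lambda$ is a limiting gate or its conjugate. None equals one. Let $a\ge1$ be a common multiple of the orders of those that are roots of unity. Then $\lambda^m\ne\mu^m$ whenever $m\equiv1\pmod a$.

Fix $k\ge2048(2N+1)^3$ with $k\equiv1\pmod a$. Run the loop construction using only Lemma 2(b), with this $k$ at every layer. The resulting lower bound on the $Y$-gap is continuous in the gates and positive at their limit. This again contradicts (11). □

*Proof of Corollary 1.* Choose a model that approximates $f$ within $\tau^2$. Give it the input $\bar u+\tau v$, subtract $f(\bar u)$ from its readout, and divide by $\tau$. This is a model in $\mathcal M_N(\Sigma)$ on the unit ball, and its error against $f'$ tends to zero with $\tau$. Apply Theorem 1. □

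*Proof of Theorem 3.* A linear system with real spectrum can be triangularized, which proves sufficiency. For necessity, the proof of Theorem 1 applies once we find, for nonreal $\mu$, collisions whose $Y$-gap is bounded below independently of the cascade. We extend a loop family by one cell at a time, keeping $\mu^m$ nonreal. Note that if $\nu$ is nonreal, then so is one of any two consecutive powers of $\nu$.

*Straightening.* Let $K$ be a loop family of length $m$, and put $\nu=\mu^m$ and $\gamma=\operatorname{osc}_KY>0$. Choose $k\in\{8192,8193\}$ with $\nu'=\nu^k$ nonreal.

Every real linear functional $\psi$ on $\mathbb C$ of norm at least one satisfies

$$\max\{|\psi(z)|,|\psi(\nu z)|\}\ge\tfrac13|\operatorname{Im}\nu|\,|z|. \tag{12}$$

This follows from $\psi(\nu z)=\operatorname{Re}\nu\,\psi(z)+\operatorname{Im}\nu\,\psi(iz)$ and $\psi(z)^2+\psi(iz)^2\ge|z|^2$.

Approximate the graph of $Y$ over $K$ by a path, as in Lemma 2. Group the first $8192$ terms of $\sum_{j<k}\nu^jY(w^j)$ into consecutive pairs, and fix the last term if $k=8193$. Let $P_j$ and $Q_j$ be the imaginary and real parts of the sum of the $j$th pair. By (12), condition (6) holds with

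$$\gamma'=\tfrac13|\nu|^k|\operatorname{Im}\nu|\,\gamma$$

in place of $\delta$. Theorem 4 and a Hausdorff limit give a continuum $K'\subset K^k$ on which $\operatorname{Im}Y$ is constant. It contains words $w^-,w^+$ with $|Y(w^+)-Y(w^-)|\ge\gamma'$.

*Closing the loop.* Concatenate two words of $K'$. If $\nu'^2$ is real, add a third, fixed word in the oldest position. The resulting word acts on the next cell as a contraction. Its fixed point $P(w^0,w^1)$ is continuous on $K'\times K'$.

For $\eta>0$, take a finite chain from $w^-$ to $w^+$ in $K'$, and form the product grid. Choose its step size below $\eta$, and so small that $P$ differs by less than $\eta$ at neighboring grid points. Color each point by the parity of $\lfloor P/\eta\rfloor$. The Hex theorem gives a monochromatic chain between opposite sides, and $\lfloor P/\eta\rfloor$ is constant along it.

A Hausdorff limit gives a continuum on which $P$ is constant and one of the two coordinates takes both values $w^\pm$. This is a loop family for one more cell. Between two of its points, $Y$ changes by $a+\nu'b$, where $a,b$ are real and $\max\{|a|,|b|\}\ge\gamma'$. Taking imaginary parts before and after division by $\nu'$ gives

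$$|a+\nu'b|\ge|\operatorname{Im}\nu'|\,\gamma'.$$

None of these lengths or bounds depends on the cascade. After at most $N$ rounds, we obtain the required collision as in Theorem 2. □

*Proof of Corollary 2.* Take $g(x)=x$, and let $\Delta$ be the difference of $Y$ across a collision. Accuracy at the current and next time gives $|\operatorname{Re}\Delta|\le2\varepsilon$ and $|\operatorname{Re}(\mu\Delta)|\le2\varepsilon$. Hence $|\Delta|\le C_\mu\varepsilon$, by (12) if $\mu$ is nonreal and directly otherwise. For small $\varepsilon$, Theorem 2 yields

$$\prod_\ell\big(2^{31}n_\ell^5\big)\ge c'\log(1/\varepsilon)$$

with $c'=c'(\mu,\Sigma)\in(0,1]$. The left side is at most $(2^{31}\max_\ell n_\ell^5)^D$, and also at most $2^{36\sum_\ell n_\ell}$. These give the two claims. □

*Proof of Proposition 1.* For (a), partition $\mathcal X$ into $M$ clopen sets of arbitrarily small diameter. Let the drive be the label in $\{0,\ldots,M-1\}$, which is continuous, and use a constant gate $0<\lambda<\min\{\rho,1/M\}$. Since $(M-1)\lambda/(1-\lambda)<1$, the state determines every past label. Let the readout evaluate the target at representatives of these labels. Uniform continuity of the target makes the error arbitrarily small.

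For (b), fix $0<\lambda\le\rho$ and use two complex registers with real gates. Reset them at times congruent to $0$ and to $L$ modulo $2L$, respectively. At a reset time $t_0$, set $s_{t_0}=x_{t_0}$. Until the next reset, use

$$s_t=\lambda s_{t-1}+(\lambda/\mu)^{t-t_0}x_t.$$

Then $(\mu/\lambda)^{t-t_0}s_t=\sum_{r=0}^{t-t_0}\mu^rx_{t-r}$. At every time, one register has $t-t_0\ge L$. Reading the real part of this expression from that register gives error at most $|\mu|^{L+1}/(1-|\mu|)$, which tends to zero as $L\to\infty$. □
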